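# A Short Proof of the Hardness of the Minimum Changeover Cost Arborescence Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a digraph with colored arcs, a spanning arborescence pays for each pair of consecutive arcs an amount determined by their two colors. Galbiati, Gualandi, Traversi and Baumann state that minimizing the total is NPO-complete. They also state that, unless P=NP, the problem is not approximable on $n$ nodes within $\alpha\sqrt[3]{n^{1-\varepsilon}}$, for some $0<\alpha<1$ and all $\varepsilon>0$, even with bounded degrees, three colors and the triangle inequality. We prove both statements with one acyclic graph, in which colors are integers and a change of color costs the absolute difference. Only the Cook–Levin theorem is assumed. Completeness is meant under AP-reductions, with the usual convention that instances have trivial solutions. The same argument excludes, unless P=NP, every polynomial-time computable ratio under the same restrictions.

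*Keywords:* changeover cost, arborescence, computational complexity, approximation, NPO-completeness

## 1. Introduction

An instance of the Minimum Changeover Cost Arborescence problem (MinCCA) consists of a digraph $G=(N,A)$ with $n$ nodes and colored arcs, a root $r$ from which every node is reachable, and a matrix $D=(d_{ab})$ of non-negative rationals indexed by the colors. Let $T$ be a spanning arborescence rooted at $r$. The arcs of $T$ leaving $r$ are free. Any other arc of $T$ costs $d_{ab}$, where $b$ is its color and $a$ is the color of the arc of $T$ entering its tail. The sum of these costs is the *changeover cost* $d(T)$, which is to be minimized.

The problem was introduced in [4]. The main theorem of Galbiati, Gualandi, Traversi and Baumann [5, Theorem 1] makes two assertions. The first is that MinCCA is NPO-complete. The second is that, for some $0<\alpha<1$ and unless P=NP, it is not approximable within $\alpha\sqrt[3]{n^{1-\varepsilon}}$ for any $\varepsilon>0$, even with bounded in and out degrees, three colors and the triangle inequality. Their proof is a reduction from Minimum Ones. It relies on Kann's theorem [9] that this problem is complete for the polynomially bounded subclass NPO PB, and on Jonsson's theorem [8] on its inapproximability.

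Gözüpek, Shalom, Voloshin and Zaks [7] later showed that, unless P=NP, MinCCA is not approximable within any polynomial-time computable function. They also studied bounded costs, degrees and numbers of colors. We therefore claim no priority for the ratios obtained here. We have not had access to the full text of [7], so our detailed comparison is with [5]. NP-hardness on undirected planar graphs, with six colors and 0/1 costs, is proved in [6].

Our purpose is a short proof of the whole theorem. We keep three ideas of [5]: the color entering a node records a truth value, clauses are leaves, and an inconsistent choice pays a large penalty. The simplification is to take integers as colors and to add the weight of a variable to the color of its positive literal. One node then selects a truth value, charges its weight and passes the value to the clauses. This replaces the four-node selector and the ladder of 2-cycles used for each variable in [5], and it makes the costs a metric automatically. The theorems of Kann and Jonsson and the cubic estimate on the number of nodes are no longer needed.

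The remaining devices are standard. Copying variables to bound their occurrences goes back to Tovey [11]. Writing an objective value on weighted variables comes from Orponen and Mannila [10]. Passing from maximization to minimization through a rounded reciprocal follows Crescenzi, Kann, Silvestri and Trevisan [3].

Section 2 contains the reduction and the proof of the theorem, followed by a short consequence for two colors. Section 3 concludes.

## 2. Complexity

We use the standard terminology of [1, 3]. In an NPO problem, feasible solutions have polynomial length and are recognizable in polynomial time. Their values are positive integers, also computable in polynomial time. A solution is *$\rho$-approximate* if its value is within a factor $\rho$ of the optimum. An *AP-reduction* with constant $c$ consists, for each fixed rational $\rho>1$, of two polynomial-time maps. The first transforms instances. The second brings solutions back, and takes $\rho$-approximate solutions to $(1+c(\rho-1))$-approximate ones.

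We assume that every instance has a *trivial solution* computable in polynomial time, as [5] does for Minimum Ones. Some such convention is necessary, because a spanning arborescence is always easy to find. MinCCA itself allows the value zero, but all the instances in our hardness proofs have positive optimum.

Call a formula in conjunctive normal form *sparse* if each clause has one, two or three literals, on distinct variables, and each variable occurs in at most three clauses. The only result that we import is the Cook–Levin theorem, in the following form.

**Proposition 1** (Cook [2]; Tovey [11])**.** *Let $R(x,u)$ be a polynomial-time decidable predicate. Given $x$ and $h$, one can build in time polynomial in $|x|+h$ a sparse formula with $h$ distinguished variables, such that an assignment $u\in\{0,1\}^h$ to these variables extends to a satisfying assignment if and only if $R(x,u)$ holds. In particular, satisfiability of sparse formulas is NP-complete.*

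The usual statement gives clauses of at most three literals. To make the formula sparse, replace the occurrences of each variable that occurs $t\ge2$ times by separate copies $z^1,\dots,z^t$. Then add the clauses $\bar z^1\vee z^2,\ \dots,\ \bar z^t\vee z^1$, which force the copies to agree. If the variable was distinguished, $z^1$ takes its place.

We now describe the reduction. Let $\varphi$ be a sparse formula with variables $z_1,\dots,z_p$ and clauses $C_1,\dots,C_q$. Let each $z_i$ have an integer weight $w_i\ge0$, and let $M$ be a positive integer. The graph $G(\varphi,w,M)$ has a root $r$, nodes $a_i,b_i,z_i$ for each variable, and a node $C_j$ for each clause. Thus $n=1+3p+q$. Its arcs are the following.

| Arcs | Color |
|---|---|
| the path $r\to a_1\to\dots\to a_p$ | $0$ |
| the path $r\to b_1\to\dots\to b_p$ | $M$ |
| $(a_i,z_i)$, and $(z_i,C_j)$ whenever $C_j$ contains the literal $\bar z_i$ | $0$ |
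| $(b_i,z_i)$, and $(z_i,C_j)$ whenever $C_j$ contains the literal $z_i$ | $M+w_i$ |

For any two colors $a,b$ in use we set
$$d_{ab}=|a-b|.$$

The graph is acyclic and its in and out degrees are at most 3. The matrix $D$ is a metric. In particular $d_{ll'}\le d_{ll''}+d_{l''l'''}+d_{l'''l'}$ holds for any four colors, and this includes the triangle inequality as defined in [5].

For a truth assignment $\tau$, let $w(\tau)$ be the total weight of its true variables, and let $\nu(\tau)$ be the number of clauses that it violates.

**Lemma 1.** *In $G(\varphi,w,M)$:*

*(a) every satisfying assignment $\tau$ gives a spanning arborescence of cost $w(\tau)$;*

*(b) every spanning arborescence $T$ gives, in polynomial time, an assignment $\tau$ with $d(T)\ge w(\tau)+M\nu(\tau)$. In particular, $\tau$ satisfies $\varphi$ if $d(T)<M$.*

*Proof.* Since the graph is acyclic, a spanning arborescence is exactly a choice of one entering arc at each node other than $r$. The arcs of the two paths are forced and cost nothing.

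The choice at $z_i$ is a truth value. The arc $(a_i,z_i)$ means false and costs $0$, while $(b_i,z_i)$ means true and costs $w_i$.

The choice at $C_j$ is a literal of $C_j$, say on the variable $z_i$. If the literal is true, its arc has the same color as the arc chosen at $z_i$ and costs $0$. Otherwise it costs $M+w_i\ge M$.

Choosing a true literal in every clause gives (a). A violated clause has only false literals, which gives (b). □

We can now prove the main theorem.

**Theorem 1.** *MinCCA is NPO-complete under AP-reductions, with the above convention on trivial solutions. Moreover, let $f(n)$ be a positive integer function computable in time polynomial in $n$. Unless P=NP, MinCCA is not approximable within $f(n)$, even on acyclic graphs with in and out degrees at most 3, metric costs and 3 colors.*

Since $\alpha\sqrt[3]{n^{1-\varepsilon}}\le n$, the choice $f(n)=n$ gives the bound of [5] for every $0<\alpha<1$ and every $\varepsilon>0$.

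*Proof. Inapproximability.* Take a sparse formula and give its variables weight $0$. Add a new variable of weight $1$, together with a unit clause forcing it to be true, and call the result $\varphi$. The number $n$ of nodes does not depend on $M$, so we may set $M=f(n)+1$. The graph $G(\varphi,w,M)$ has the three colors $0$, $M$ and $M+1$. By Lemma 1, its optimum is $1$ if $\varphi$ is satisfiable, and at least $M$ otherwise. An $f(n)$-approximation algorithm therefore returns a cost below $M$ exactly when $\varphi$ is satisfiable, and its existence implies P=NP.

*Completeness.* Spanning arborescences can be found, recognized and evaluated in polynomial time, so MinCCA is in NPO once $D$ is scaled to integers.

Fix an NPO problem and a rational $\rho>1$, and let $x$ be an instance. The values $m(y)$ of its feasible solutions lie between $1$ and a bound $B=2^{\mathrm{poly}(|x|)}$. Put $K=\lceil \rho B/(\rho-1)\rceil$ and
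$$
\mu(y)=\begin{cases} m(y) & \text{for a minimization problem,}\\ \lceil K/m(y)\rceil & \text{for a maximization problem,}\end{cases}
$$
so that $1\le\mu(y)\le K$. Apply Proposition 1 to the predicate
$$
\text{“}y\text{ is feasible for }x\text{ and }\ \mu(y)=\sum\nolimits_j 2^jv_j\text{”}.
$$
The distinguished variables are the bits of $y$, padded to a fixed length, and the bits $v_j$ for $0\le j\le\log_2K$. In the resulting formula $\varphi$, give $v_j$ weight $2^j$ and all other variables weight $0$. The satisfying assignments encode exactly the feasible solutions $y$, and any one that encodes $y$ has weight $\mu(y)$.

We map $x$ to $G(\varphi,w,M)$ with $M=\lfloor\rho K\rfloor+1$. We map an arborescence $T$ back to the solution $y$ given by Lemma 1(b) if $d(T)<M$, and to the trivial solution otherwise. Both maps take polynomial time.

Let $y^*$ be optimal for $x$ and let $T$ be $\rho$-approximate. By Lemma 1(a), $d(T)\le\rho\,\mu(y^*)\le\rho K<M$. Lemma 1(b) therefore yields a feasible $y$ with
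$$
\mu(y)\le d(T)\le\rho\,\mu(y^*).
$$
For a minimization problem this says that $y$ is $\rho$-approximate. For a maximization problem it gives $K/m(y)\le\rho\,(K/m(y^*)+1)$, and hence
$$
\frac{m(y^*)}{m(y)}\le\rho+\frac{\rho B}{K}\le 1+2(\rho-1).
$$
In both cases we have an AP-reduction with constant 2. □

**Remark.** Section 2 of [5] announces completeness for NPO PB, whereas its Theorem 1 says NPO. The proof above covers this reading too. For a polynomially bounded problem we may take $B$, and hence $K$ and $M$, polynomial in $|x|$. Write $\mu(y)=v_1+\dots+v_K$ and give each $v_j$ weight $1$. Only the colors $0$, $M$ and $M+1$ then occur. Thus MinCCA with integer costs written in unary is NPO PB-complete, under all the restrictions listed in Theorem 1.

The same graph also yields the two-color result [5, Theorem 2], which excludes a logarithmic ratio under a stronger hypothesis.

**Theorem 2.** *Unless P=NP, MinCCA is not approximable within $n^{1-\varepsilon}$ for any $0<\varepsilon<1$, even on acyclic graphs with in and out degrees at most 3, metric 0/1 costs and 2 colors.*

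*Proof.* Given a nonempty sparse formula with $p$ variables and $q$ clauses, put $s=3p+q$ and $t=(2s)^{\lceil1/\varepsilon\rceil}$. Let $\varphi$ consist of $t$ copies of the formula on disjoint sets of variables, and build the graph with all weights $0$ and $M=1$. Attach a new leaf to $a_1$ by an arc of color $1$. This adds $1$ to the cost of every spanning arborescence.

By Lemma 1, the optimum is $1$ if the formula is satisfiable. Otherwise every assignment violates a clause in each copy, and the optimum is at least $t+1$. Finally, $n=2+st\le 2st\le t^{1+\varepsilon}$, so $n^{1-\varepsilon}\le t$. An $n^{1-\varepsilon}$-approximation algorithm would therefore distinguish the two cases. □

## 3. Conclusions

With integers as colors, two paths attached to the incidence graph of a formula suffice to express weighted satisfiability as a changeover cost problem. The completeness and inapproximability statements of [5] then follow from the Cook–Levin theorem and Lemma 1.
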